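# Wide Batch-Normalized Networks of Any Depth Can Evolve at Half the Speed of Their Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2019) proved that wide fully-connected networks follow their linearization throughout training, and suggested that the same should hold with batch normalization. We find the limit of this extension when the constant $\varepsilon$ added to the batch variance is small. We consider smooth networks of width $n$ and any depth, normalized in every hidden layer and trained by gradient flow on the squared loss. If the inputs affinely span at least three dimensions, linearization holds however quickly $\varepsilon$ vanishes. For planar inputs and $\varepsilon=n^{-\beta}$, it holds if and only if $\beta\le 1/2$. Beyond this threshold the network still converges to kernel dynamics, but the kernel is not the limit of its tangent kernel. When $\varepsilon\le 1/n$, the network retraces the trajectory of its linearization at exactly half the speed, whatever the depth, activation and labels. With layerwise learning rates, the two models can also end at different predictors.

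## 1 Introduction

Infinite width theory owes much of its usefulness to a simple recipe: compute the tangent kernel at initialization, take its limit, and solve a linear equation. Lee et al. [1] justified this recipe for fully-connected networks. They showed that, for the squared loss, a network of width $n$ stays within $O(n^{-1/2})$ of its linearization at all times. They expected an extension to batch normalization [2], pointing to the mean field theory in [3], and their largest experiment uses a batch-normalized network. They left the corresponding theory open.

Batch normalization divides each neuron by $\sqrt{\sigma^2+\varepsilon}$, where $\sigma^2$ is its variance over the batch. The constant $\varepsilon$ is usually regarded as a numerical safeguard. It is about $10^{-5}$ in practice and is set to zero in [3]. A wide layer, however, contains neurons with very small $\sigma$. We show that these neurons can supply a constant fraction of the tangent kernel while contributing nothing to learning.

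Our contributions are the following.

- **Exact limiting dynamics**: We identify the infinite width limit of batch-normalized networks of any depth with vanishing $\varepsilon$, uniformly in training time (Theorem 2.1).
- **A sharp lower bound on the width**: For planar inputs, linearization holds exactly when $n\ge\varepsilon^{-2+o(1)}$. In higher dimension no such condition is needed (Corollary 1).
- **A universal factor of one half**: For planar inputs and $\varepsilon\le1/n$, the output at time $t$ is asymptotically that of the linearization at time $t/2$. With one hidden layer, this doubles the stable step size of discrete gradient descent (Theorem 2.2).
- **A different trained predictor**: We give networks whose tangent kernel has a positive definite limit and whose trained outputs are asymptotically Gaussian, yet whose predictions are not those of that kernel (Proposition 3).

### 1.1 Related work

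The neural tangent kernel (NTK) is due to Jacot et al. [4]. For smooth unnormalized networks, Huang and Yau [5] and Dyer and Gur-Ari [6] refined the bound of [1] on its movement to order $1/n$.

The closest positive result is that of Yang and Littwin [7]. They prove kernel dynamics for a fixed number of steps in any tensor program whose nonlinearities have polynomially bounded derivatives. Quantitative versions of such limits appear in [8]. The hypothesis of [7] covers batch normalization with fixed $\varepsilon>0$, but it does not hold uniformly as $\varepsilon\to0$. We prove convergence without it, for all times, and show that the limit can change.

Yang et al. [3] study $\varepsilon=0$ at initialization. Their gradient formulas have a pole at batch size three, which is the logarithmic divergence we meet below. They also observe empirically that gradients equilibrate after one step. Jacot et al. [9] study the effect of normalization on the limiting NTK, and Ma and Ying [10] treat shallow batch-normalized networks in the mean field scaling. Dukler et al. [11] prove global convergence for shallow weight-normalized networks, with an initialization that cancels the singularity. That the gradient of a normalized neuron scales inversely with its weight norm is well known [2, 12].

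Lewkowycz et al. [13] found convergence beyond the linear stability threshold through an initial rise in the loss. In Theorem 2.2 the limiting loss is monotone, so the mechanism is different.

Our proofs use Gaussian conditioning [14, 7], a leave-one-out argument, Gaussian comparison inequalities [15], and the usual path length bootstrap for lazy training [1, 16].

## 2 Theoretical results

### 2.1 Notation and setup for the normalized network

Fix training inputs $\xi_1,\dots,\xi_N$, labels $y\in\mathbb R^N$, and a test input $\xi_{N+1}$ in the affine hull of the training inputs. Let $r$ be the dimension of this hull. For $h\in\mathbb R^{N+1}$, let $\bar h$ and $\sigma(h)^2$ be the mean and variance of its first $N$ coordinates, and put
$$\Psi_\varepsilon(h)_\alpha=\phi\Big(\frac{h_\alpha-\bar h}{\sqrt{\sigma(h)^2+\varepsilon}}\Big),\qquad \alpha\le N+1 .$$
Thus the test input is normalized with the training statistics. As in [3], the scale and shift parameters are fixed at $1$ and $0$. Since the mean is subtracted, we may assume that the training inputs are centered and span $\mathbb R^r$.

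The network has $L$ hidden layers of width $n$. Activations are stored in matrices $x^l\in\mathbb R^{n\times(N+1)}$, with one row $x^l_j$ per neuron. Set $\Psi^1_\varepsilon(w)=\Psi_\varepsilon((w\cdot\xi_\alpha)_\alpha)$ and $\Psi^l_\varepsilon=\Psi_\varepsilon$ for $l\ge2$. Then
$$h^1_j=w_j\in\mathbb R^r,\qquad x^l_j=\Psi^l_\varepsilon(h^l_j),\qquad h^{l+1}=\frac{W^{l+1}x^l}{\sqrt n},\qquad f=\frac{(x^L)^{\top}a}{\sqrt n}\in\mathbb R^{N+1}.$$
All entries of $\theta=(w,W^2,\dots,W^L,a)$ start as independent standard Gaussians.

The subscript $\mathcal X$ selects training coordinates, and vectors in $\mathbb R^N$ are padded with a zero when needed. With $g=f_{\mathcal X}-y$ and $J(\theta)=\nabla_\theta f$, gradient flow on $\frac12|g|^2$ reads
$$\dot\theta_t=-\Lambda J(\theta_t)^\top g_t .$$
The diagonal matrix $\Lambda$ assigns learning rate $\eta_1$ to $w$ and $\eta_2$ to all other parameters. We take $\eta_1=1$ if $r\ge3$ and $\eta_1=1/\log n$ if $r=2$, which keeps the kernel finite. We allow $\eta_2=\eta_1$ or $\eta_2=1$, and write $\eta_*=\lim\eta_2$. The choice $\eta_2=\eta_1$ is ordinary gradient flow, for which the factor $1/\log n$ only sets the unit of time.

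The linearization $f^{\rm lin}=f_0+J(\theta_0)(\theta-\theta_0)$ is trained in the same way. Its kernel is $\hat\Theta_0=J(\theta_0)\Lambda J(\theta_0)^\top$.

**Assumptions [1–4].**

1. $\phi$ is $C^2$, and $(1+|z|)^k|\phi^{(k)}(z)|$ is bounded for $k=0,1,2$.
2. $r\ge2$, and $N\ge8$ if $L\ge2$.
3. For each $l\le L$, the constant $1$ and the first $N$ components of $\Psi^l_0$ are linearly independent functions.
4. $\varepsilon=\varepsilon_n>0$ and $\log(1/\varepsilon_n)/\log n\to\beta\in(0,\infty]$.

These assumptions are in force throughout. Section 3 verifies 1 and 3 for $\tanh$ and generic data. Normalized training values lie in $[-\sqrt N,\sqrt N]$, so for statements about training outputs Assumption 1 can be replaced by $\phi\in C^2$.

### 2.2 The tangent kernel has a deterministic limit

Let $h\sim\mathcal N(0,\mathrm{Id}_r)$ for $l=1$ and $h\sim\mathcal N(0,K^{l-1})$ for $l\ge2$. Define
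$$K^l=\mathbb E\big[\Psi^l_0(h)\Psi^l_0(h)^\top\big],\qquad \mathcal T_l(Q)=\mathbb E\big[D\Psi_0(h)\,Q\,D\Psi_0(h)^\top\big]\quad(l\ge2).$$
Put $T_l=\mathcal T_L\circ\dots\circ\mathcal T_{l+1}$, with $T_L$ the identity. Let
$$H=\begin{cases}\mathbb E\big[D\Psi^1_0(w)D\Psi^1_0(w)^\top\big],& w\sim\mathcal N(0,\mathrm{Id}_r),\quad r\ge3,\\ \tfrac12\,\mathbb E\big[D\Psi^1_0(u)D\Psi^1_0(u)^\top\big],& u\text{ uniform on the unit circle},\quad r=2.\end{cases}$$
The contributions of the first layer and of the remaining layers are
$$\Theta^{\rm in}=T_1(H),\qquad \Theta^{\rm up}=\sum_{l=1}^LT_l(K^l).$$
For $r\ge3$, set $\Theta=\Theta^{\rm eff}=\Theta^{\rm in}+\Theta^{\rm up}$. For $r=2$, set
$$\Theta=\min(\beta,1)\,\Theta^{\rm in}+\eta_*\Theta^{\rm up},\qquad \Theta^{\rm eff}=\min(\beta,\tfrac12)\,\Theta^{\rm in}+\eta_*\Theta^{\rm up}.$$

**Proposition 1.** *The training blocks of $K^L$, $\Theta^{\rm in}$ and $\Theta^{\rm up}$ are positive definite. As $n\to\infty$, $\hat\Theta_0\to\Theta$ in probability and $f_0\to\mathcal N(0,K^L)$ in distribution.*

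Write the solution of the linear dynamics with kernel $Q$ as
$$F_t[Q]=f_0-Q_{\cdot\mathcal X}\,Q_{\mathcal X\mathcal X}^{-1}\big(\mathrm{Id}-e^{-tQ_{\mathcal X\mathcal X}}\big)g_0 .$$
Since $f_t^{\rm lin}=F_t[\hat\Theta_0]$, Proposition 1 gives $\sup_t|f^{\rm lin}_t-F_t[\Theta]|\to0$ in probability.

### 2.3 Infinite width networks follow the effective kernel

**Theorem 2.1.** *At every depth $L\ge1$,*
$$\sup_{t\ge0}\big|f_t-F_t[\Theta^{\rm eff}]\big|\to0\quad\text{in probability as }n\to\infty .$$
*With probability tending to one, $\theta_t$ converges and the loss decays exponentially to zero.*

The outputs are therefore asymptotically Gaussian. Their mean and covariance are given by the formulas of [1, Corollary 1], with $\Theta^{\rm eff}$ in place of the limiting tangent kernel.

**Corollary 1.**

*(a) If $r\ge3$ or $\beta\le1/2$, then $\sup_t|f_t-f^{\rm lin}_t|\to0$ in probability. Otherwise this supremum converges in distribution to an almost surely positive random variable.*

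*(b) For ordinary gradient flow with $r=2$,*
$$\sup_{t\ge 0}\big|f_t-f^{\rm lin}_{\kappa t}\big|\to0\quad\text{in probability},\qquad \kappa=\frac{\min(\beta,1/2)}{\min(\beta,1)} .$$
*If $\beta\ge1$, then $\kappa=1/2$ and $\sup_t|f_t-f^{\rm lin}_t|\ge|g_0|/(4\sqrt N)-o_P(1)$.*

Hence no extension of [1, Theorem 2.1] to batch normalization can cover all data unless it requires $n\ge\varepsilon^{-2+o(1)}$. This remains true if the rate $n^{-1/2}$ is weakened to $o(1)$.

Here is the intuition for $r=2$ and negligible $\varepsilon$. A first-layer neuron contributes $|w_i|^{-2}/n$ to the unscaled kernel, and $|w_i|^2$ has positive density at zero. Every dyadic range of $|w_i|^2$ between $1/n$ and $1$ therefore contributes equally. The linearization turns neuron $i$ through an angle of about $n^{-1/2}|w_i|^{-2}$. For $|w_i|^2\ll n^{-1/2}$ this exceeds a full revolution, so the true response saturates. These neurons are a vanishing fraction of the layer, but they occupy half of the dyadic ranges.

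The proof cannot rely on stability of the Jacobian, since the saturated neurons move by large angles and perturb every later normalization. We use the truncated Jacobian $J^\flat$, obtained from $J(\theta_0)$ by discarding first-layer neurons with $|w_i|^2\le n^{-1/2+o(1)}$. The argument has two steps, both uniform over a ball of parameters. First, the outputs are nearly affine with slope $J^\flat$ (Supplementary Material, SM §C). Second, the inner products of the true gradient with the rows of $J^\flat$ are nearly those at initialization (SM §D). The error in the second step is relative to the size of the gradient, so we never need to prevent a batch variance from collapsing during training.

### 2.4 The stable step size doubles

The same factor appears in discrete time.

**Theorem 2.2.** *Let $L=1$ and $r=2$. Train both models by gradient descent with step size $\eta_0/\log n$ for all parameters. For each fixed integer $t$,*
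$$g_t=(\mathrm{Id}-\kappa\eta_0\Theta_{\mathcal X\mathcal X})^tg_0+o_P(1),\qquad g^{\rm lin}_t=(\mathrm{Id}-\eta_0\Theta_{\mathcal X\mathcal X})^tg_0+o_P(1).$$

If $\beta\ge1$ and $2<\eta_0\lambda_{\max}(\Theta_{\mathcal X\mathcal X})<4$, the limiting loss of the network decreases monotonically to zero. The limiting loss of its linearization diverges almost surely.

## 3 Examples

**Generic data.** The nondegeneracy assumption is mild.

**Proposition 2.** *Let $\phi=\tanh$ and $r\ge 2$. If the centered training inputs are nonzero and distinct up to sign, then Assumptions 1 and 3 hold.*

Half-speed training thus occurs at every depth for almost every planar training set with at least eight points. With one hidden layer, it also occurs on any batch of three non-collinear points, in any input dimension.

**Different final predictions.** Under ordinary gradient flow the two kernels are proportional, so the models reach the same predictor. This fails when all layers contribute to the limit.

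**Proposition 3.** *In Proposition 2, take $L=1$, $r=2$, $\beta\ge1$, $\eta_2=1$, and training inputs with identity covariance. For almost every test input, $f_\infty(\xi_{N+1})-f^{\rm lin}_\infty(\xi_{N+1})$ converges in distribution to a Gaussian with positive variance.*

## 4 Discussion

A network can have a convergent, positive definite tangent kernel and asymptotically linear dynamics, and still disagree with its linearization. With $\varepsilon=10^{-5}$, the regime $\beta\ge1$ corresponds to widths up to $10^5$, while $\beta\le1/2$ corresponds to widths above $10^{10}$. Our error terms decay only logarithmically, so these figures indicate scales and are not finite-width guarantees.

We have not treated collinear inputs, ReLU, trainable scales and shifts, or discrete steps at depth greater than one. The optimal rate for $r\ge3$ also remains open. Deep networks with batches of size three are of particular interest, since every layer is then singular.

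---

# Supplementary Material

## A Notation and estimates at initialization

Constants $C$ never depend on $n$ or $\varepsilon$. Both $|\cdot|$ and $\|\cdot\|$ denote Euclidean or Frobenius norms, the former for objects of bounded dimension. We write $X=O_P(Y)$ if $X/Y$ is tight, and $X\prec Y$ if $X=O_P(Y\log^Cn)$ for some $C$. Undecorated quantities are evaluated at $\theta_0$, and layer indices are dropped when clear. Put $\mathcal W^l=W^l/\sqrt n$, so that $\|\mathcal W^l\|_{\rm op}=O_P(1)$.

**Truncation.** Set
$$\zeta=e^{-\sqrt{\log n}},\qquad \tau=n^{-1/2}\zeta^{-2},\qquad \tau'=n^{-1/2}\zeta^{2},\qquad I=\{i:|w_i|^2>\tau\}.$$
The number $\zeta$ decays faster than any power of $1/\log n$ and more slowly than any power of $1/n$. Let $\Pi$ be the projection that sets the coordinates $w_i$, $i\notin I$, to zero. Define $J^\flat=J(\theta_0)\Pi$ and $\hat\Theta^\flat=J^\flat\Lambda J^{\flat\top}$.

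**Derivative bounds.** Let $s^1_j=\min(1,|w_j|)$, and $s^l_j=\min(1,\sigma(h^l_j))$ for $l\ge2$. Each is a $1$-Lipschitz function of $h^l_j$. Let $D^l_j=D\Psi^l_\varepsilon(h^l_j)$, and let $D^lU$ be the matrix with rows $D^l_jU_j$.

With $\varrho=\sqrt{\sigma^2+\varepsilon}$ and $z=(h_\alpha-\bar h)/\varrho$, direct differentiation gives $|\nabla^kz|\le C(1+|z|)\varrho^{-k}$ for $k=1,2$, and $\partial_\varepsilon z=-z/(2\varrho^2)$. Assumption 1 then yields
$$|D^k\Psi_\varepsilon|\le C\varrho^{-k}\quad(k=0,1,2),\qquad |\partial_\varepsilon D\Psi_\varepsilon|\le C\varrho^{-3}.\tag{S1}$$
In particular $|D_j|\le C/s_j$ in every layer. Suppose $h_j$ changes by $\Delta h_j$, and put $\rho_j=|\Delta h_j|/s_j$. Taylor's theorem for $\rho_j\le1/2$ and boundedness for $\rho_j>1/2$ give
$$|\Delta x_j|\le C\min(1,\rho_j),\qquad |\Delta x_j-D_j\Delta h_j|\le C\min(\rho_j,\rho_j^2),\tag{S2}$$
$$|\Delta D_j|\le C\rho_j/s_j\quad\text{if }\rho_j\le1/2.\tag{S3}$$

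**Backpropagation.** For an output index $\nu$, let $b^l=\sqrt n\,\partial f_\nu/\partial x^l$ and $\delta^l=\sqrt n\,\partial f_\nu/\partial h^l$. Then
$$b^L=ae_\nu^\top,\qquad \delta^l_j=D_j^{l\top}b^l_j,\qquad b^{l-1}=\mathcal W^{l\top}\delta^l .$$
The gradients of $f_\nu$ in $w$, $W^l$ and $a$ are $\delta^1/\sqrt n$, $\delta^l(x^{l-1})^\top/n$ and $x^Le_\nu/\sqrt n$.

**Conditioning.** Let $\mathcal F_l$ be generated by the initial weights of the first $l$ layers. For $l\ge2$, let $P$ be the orthogonal projection onto the column span of $x^{l-1}$. Let $\mathcal H_l$ be generated by $W^lP$ and all initial weights other than $W^l$. Then $h^l,s^l,b^l,\delta^l$ are $\mathcal H_l$-measurable. Given $\mathcal H_l$, we may write $W^l(\mathrm{Id}-P)=G(\mathrm{Id}-P)$ with $G$ a standard Gaussian matrix. Given $\mathcal F_{l-1}$, the row norms $z_j=\|(W^lP)_j\|$ are chi variables with at most $N+1$ degrees of freedom. Hence $\max_jz_j\prec1$ and $\sum_jz_j^6=O_P(n)$.

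**Lemma 1 (Moments).** *We have $\hat K^l:=(x^l)^\top x^l/n\to K^l$ in probability, and $K^l_{\mathcal X\mathcal X}$ is positive definite. There is an event $\mathcal G$ of probability tending to one such that, for $\mathcal F_l$-measurable $U$,*
$$\mathbb E\big[\langle U,b^l\rangle^6\mathbf 1_{\mathcal G}\mid\mathcal F_l\big]\le C\|U\|^6.\tag{S4}$$
*For $l\ge2$,*
$$\sum_j(1+|b^l_j|)^6(s^l_j)^{-6}=O_P(n).\tag{S5}$$
*In the first layer, for $0\le k\le6$ and $q>1$,*
$$\sum_{i\in I}|b_i|^ks_i^{-2q}=O_P(n\tau^{1-q}),\qquad \sum_is_i^{-2}\prec n.\tag{S6}$$

*Proof.* Given $\mathcal F_{l-1}$, the rows of $h^l$ are independent $\mathcal N(0,\hat K^{l-1})$. The map $(\varepsilon,h)\mapsto\Psi_\varepsilon(h)$ is bounded, and continuous where $\sigma(h)>0$. Convergence follows by induction and Chebyshev's inequality, with positivity supplied at each step by Assumption 3.

Let $\mathcal G_l$ be the event that $\hat K^k_{\mathcal X\mathcal X}\succeq\frac12K^k_{\mathcal X\mathcal X}$ for all $k\le l$, and let $\mathcal G=\mathcal G_{L-1}$. On $\mathcal G_{l-1}$, the centered training part of $h^l_j$ has a bounded conditional density in dimension $N-1\ge7$. Thus $\mathbb E[s_j^{-13/2}\mid\mathcal F_{l-1}]\le C$. For $\mathcal F_{l-1}$-measurable $U$, Jensen's and Hölder's inequalities give, on $\mathcal G_{l-1}$,
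$$\mathbb E\big[\|D^l\mathcal W^lU\|^6\mid\mathcal F_{l-1}\big]\le\frac Cn\sum_j\mathbb E\big[s_j^{-6}|(W^lU)_j|^6\mid\mathcal F_{l-1}\big]\le C\|U\|^6.\tag{S7}$$
Now $\langle U,b^l\rangle=a^\top(D^L\mathcal W^L\cdots D^{l+1}\mathcal W^{l+1}U)e_\nu$. Integrating over $a$ and iterating (S7) proves (S4). In particular $\mathbb E[|b^l_j|^6\mathbf 1_{\mathcal G}\mid\mathcal F_l]\le C$, and (S5) follows from Markov's inequality. So does (S6), because $|w_i|^2$ has a bounded density and $\min_i|w_i|^2\ge n^{-2}$ with probability tending to one. ∎

## B Convergence of the full and truncated kernels

Let $B^l_i$ be the square matrix whose $\nu$-th column is $b^l_i$ for output $\nu$.

**Lemma 2 (Weighted law of large numbers).** *Let $Q_1,\dots,Q_n$ be $\mathcal F_l$-measurable matrices with $\sum_i|Q_i|=O_P(1)$, $\max_i|Q_i|=o_P(1)$ and $\sum_iQ_i\to Q$ in probability. Then $\sum_iB_i^{l\top}Q_iB^l_i\to T_l(Q)$ in probability.*

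*Proof.* For $l=L$ we have $B_i=a_i\mathrm{Id}$. The claim follows from conditional Chebyshev, since $\sum_i|Q_i|^2\to0$.

Assume the claim for some $l\ge2$, and fix a matrix $Q'$. The matrices $D^l_jQ'D_j^{l\top}/n$ satisfy the first two hypotheses by (S5). Their sum tends to $\mathcal T_l(Q')$ by conditional Chebyshev, where the bound on $\mathbb E s_j^{-13/2}$ gives uniform integrability. Hence
$$\hat T(Q'):=\frac1n\sum_jB_j^{l\top}D^l_jQ'D_j^{l\top}B^l_j\to T_{l-1}(Q').\tag{S8}$$
Since $Q'$ is arbitrary, the linear maps $\hat T$ converge to $T_{l-1}$.

We have $B^{l-1}_i=n^{-1/2}\sum_jW^l_{ji}D_j^{l\top}B^l_j$. Define $B'_i$ by replacing $W^l$ with $G$ in this sum. Given $\mathcal H_l$, the $B'_i$ are independent centered Gaussians with $\mathbb E[B_i'^\top Q'B'_i]=\hat T(Q')$. Conditional Chebyshev proves the claim at level $l-1$ with $B'$ in place of $B^{l-1}$.

The difference satisfies $B^{l-1}-B'=P(B^{l-1}-B')$, with $P$ acting on the neuron index. As $P$ has bounded rank, $\|PB'\|=O_P(1)$, and $\|PB^{l-1}\|=O_P(1)$ by (S4). Thus $\sum_i|Q_i||B_i^{l-1}-B'_i|^2=o_P(1)$, and Cauchy–Schwarz completes the induction. ∎

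**Proof of Proposition 1.** We prove at the same time that
$$\hat\Theta^\flat\to\Theta^{\rm eff}\quad\text{in probability}.\tag{S9}$$
Given $\mathcal F_L$, we have $f_0\sim\mathcal N(0,\hat K^L)$, which proves the claim about $f_0$. The readout contributes $\eta_2\hat K^L$ to either kernel, and $W^l$ contributes $\eta_2\hat T(\hat K^{l-1})$. By (S8), these terms sum to $\eta_*\Theta^{\rm up}+o_P(1)$.

For the first layer, apply Lemma 2 to $Q_i=\eta_1n^{-1}\mathbf 1\{|w_i|^2>t\}D_iD_i^\top$. If $r\ge3$, then $s_i^{-2}$ is integrable, and the hypotheses hold with $Q=H$ for both $t=0$ and $t=\tau$.

If $r=2$, then $|w|^2$ has density $\frac12e^{-x/2}$, and $D\Psi^1_0$ is homogeneous of degree $-1$. By (S1), the region $|w|^2\le\varepsilon$ contributes $O(1)$ to $\mathbb E[DD^\top]$. On its complement, replacing $\varepsilon$ by $0$ costs at most $C\varepsilon\,\mathbb E[|w|^{-4};|w|^2>\varepsilon]=O(1)$. Therefore
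$$\mathbb E\big[DD^\top;\,|w|^2>t\big]=H\log\frac1{\max(t,\varepsilon)}+O(1).$$
Take $t=\tau$ or $t=1/(n\log n)$. The entries of $\sum_iQ_i$ have variance at most $C\eta_1^2/(nt)\to0$. Also $\sum_i|Q_i|=O_P(1)$ and $\max_i|Q_i|=O_P(1/\log n)$. The two limits are $\min(\beta,\frac12)H$ and $\min(\beta,1)H$. The second cutoff removes no neuron with probability tending to one. This proves both kernel limits.

By Assumption 3, for $0\ne c\in\mathbb R^N$ the function $c\cdot\Psi^l_0$ is nonconstant on its connected domain. Its gradient is therefore nonzero on an open set. It follows that $H_{\mathcal X\mathcal X}$ is positive definite and that each $\mathcal T_l$ preserves positive definiteness of the training block. ∎

## C The outputs are nearly affine with slope $J^\flat$

Fix $R>0$ and let $\mathcal B=\{\theta:\|\Lambda^{-1/2}(\theta-\theta_0)\|\le R\}$. The symbol $\Delta$ denotes the change from $\theta_0$ to $\theta\in\mathcal B$. Thus $\|\Delta w\|\le R\sqrt{\eta_1}$ and $\|\Delta W^l\|,\|\Delta a\|\le R$. Every estimate in §C and §D is uniform over $\mathcal B$.

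**Proposition 4.** $\ \sup_{\theta\in\mathcal B}|f(\theta)-f_0-J^\flat\Delta\theta|=o_P(1)$.

For a bounded set $A$, put $\operatorname{rad}A=\sup_{u\in A}\|u\|$ and $\operatorname{wd}A=\mathbb E_Z\sup_{u\in A}\langle Z,u\rangle$, where $Z$ is an independent standard Gaussian. Elementary bounds give $\operatorname{wd}A\le C\sqrt{\log n}\,\sup_{u\in A}\sum_j|u_j|$, and $\operatorname{rad}A\le C\operatorname{wd}A$ if $0\in A$. We use two classical results.

- **Chevet's inequality** [15, Theorem 8.7.1]. For bounded $A,Y\subset\mathbb R^n$,
$$\mathbb E\sup_{u\in A,\,v\in Y}\langle Gu,v\rangle\le C(\operatorname{wd}A\operatorname{rad}Y+\operatorname{wd}Y\operatorname{rad}A).$$
- **Contraction**, a consequence of the Sudakov–Fernique inequality [15, Theorem 7.2.11]. A $C$-Lipschitz map multiplies $\operatorname{wd}$ by at most $C$. In particular, if $\Phi$ acts on row $j$ by a $(C/s_j)$-Lipschitz map, then $\operatorname{wd}\Phi(A)\le C\operatorname{wd}(s^{-1}A)$, where $s^{-1}$ divides row $j$ by $s_j$.

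**Lemma 3 (One Gaussian layer).** *Let $l\ge2$, and let $A\subset\mathbb R^{n\times(N+1)}$ be a bounded $\mathcal F_{l-1}$-measurable set containing $0$.*

*(a) If $\omega_j\ge0$ are $\mathcal H_l$-measurable and $\sum_j\omega_j^{3/2}=O_P(n)$, then*
$$\sup_{u\in A}\sum_j\omega_j|(\mathcal W^lu)_j|^2=O_P\big((\operatorname{rad}A)^2+n^{-1}(\operatorname{wd}A)^2\max_j\omega_j\big).$$

*(b) Uniformly over $u\in A$ and all choices of $\lceil\sqrt n\rceil$ rows, the restriction of $\mathcal W^lu$ to those rows has norm $\prec n^{-1/4}\operatorname{rad}A+n^{-1/2}\operatorname{wd}A$.*

*(c) $\operatorname{wd}(s^{-1}\mathcal W^lA)=O_P(\operatorname{wd}A)$.*

*Proof.* Split $\mathcal W^lu=\mathcal W^lPu+G(\mathrm{Id}-P)u/\sqrt n$.

Row $j$ of the first part has norm at most $z_j\operatorname{rad}A/\sqrt n$. This gives (b) for that part. It also gives (a), since $\sum_j\omega_jz_j^2=O_P(n)$ by Hölder. The contribution to (c) is at most $C\operatorname{rad}A\,(n^{-1}\sum_jz_j^2s_j^{-2})^{1/2}=O_P(\operatorname{wd}A)$.

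For the second part, condition on $\mathcal H_l$ and apply Chevet's inequality to each column, with the following choices of $Y$.

- For (a), take the image of the unit ball under $\operatorname{diag}(\sqrt{\omega_j})$. Its radius is $\max_j\sqrt{\omega_j}$, and its width is at most $(\sum_j\omega_j)^{1/2}=O_P(\sqrt n)$.
- For (b), take the $\lceil\sqrt n\rceil$-sparse unit vectors. Their width is at most $Cn^{1/4}\sqrt{\log n}$.
- For (c), condition also on $Z$ and take the corresponding column of $s^{-1}Z$ as a single point. Its width is zero, and its mean norm is $O_P(\sqrt n)$.

Conditional Markov finishes the proof. ∎

**Lemma 4 (Changes in the hidden layers).** *In every layer, $\|\Delta x^l\|^2=O_P(\sqrt{n/\log n})$. For $l\ge2$,*
$$\sum_j(1+|b_j|)\rho_j^2=O_P\big(\sqrt{n/\log n}\big),\qquad \sum_js_j^{-2}\min(1,\rho_j^2)\prec\sqrt n.\tag{S10}$$

*Proof.* The set $A_l=\{\Delta x^l:\theta\in\mathcal B\}$ is $\mathcal F_l$-measurable. We show inductively that $(\operatorname{rad}A_l)^2=O_P(\sqrt{n/\log n})$ and $\operatorname{wd}A_l\prec\sqrt n$.

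For $l=1$ and $t<1$, (S2) gives
$$\|\Delta x^1\|^2\le C\,\#\{i:|w_i|^2\le t\}+CR^2\eta_1/t .$$
If $r=2$, the count is $O_P(nt)$ and we take $t=(n\log n)^{-1/2}$. If $r\ge3$, it is $O_P(nt^{3/2})$ and we take $t=n^{-2/5}$. This bounds the radius. The width is bounded because $\sum_i|\Delta x_i^1|\le CR(\sum_is_i^{-2})^{1/2}\prec\sqrt n$.

Let $l\ge2$. Activations are bounded, so $\Delta h^l$ lies within distance $CR$ of $\mathcal W^l\Delta x^{l-1}$. For weights as in Lemma 3(a), it follows that
$$\sum_j\omega_j|\Delta h_j|^2=O_P\big(\sqrt{n/\log n}+\max_j\omega_j\log^Cn\big).$$
Take $\omega_j=(1+|b_j|)s_j^{-2}$. By (S5) these weights are admissible and $\max_j\omega_j=O_P(n^{1/3})$, which proves the first part of (S10). Next take $\omega_j=\min(s_j^{-4},\sqrt n)$. This bounds the second sum over the indices with $s_j^{-4}\le\sqrt n$. The other indices contribute at most $n^{-1/2}\sum_js_j^{-6}=O_P(\sqrt n)$.

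The radius bound follows from (S2) and (S10). For the width, let $\pi_j$ be the projection onto the ball of radius $s_j/2$, and put $\Phi_j(v)=\Psi_\varepsilon(h_j+\pi_jv)-\Psi_\varepsilon(h_j)$. This map is $(C/s_j)$-Lipschitz. By contraction and Lemma 3(c), the set of matrices $\Phi(\Delta h^l)$ has width at most
$$O_P(\operatorname{wd}A_{l-1})+CR\Big(\sum_js_j^{-2}\Big)^{1/2}\prec\sqrt n .$$
Finally, $\sum_j|\Delta x_j-\Phi_j(\Delta h_j)|\le C\#\{j:\rho_j>1/2\}=O_P(\sqrt n)$ by (S10). The remainders therefore also form a set of width $\prec\sqrt n$. ∎

**Proof of Proposition 4.** For $l\ge2$,
$$\langle\delta^l,\Delta h^l\rangle=\langle b^{l-1},\Delta x^{l-1}\rangle+n^{-1/2}\big\langle\delta^l,\Delta W^l(x^{l-1}+\Delta x^{l-1})\big\rangle .$$
Telescoping gives the exact identity
$$\begin{aligned}\sqrt n\,(\Delta f-J^\flat\Delta\theta)_\nu={}&\Delta a^\top\Delta x^Le_\nu+\sum_{l\ge2}\Big[\frac{\langle\delta^l,\Delta W^l\Delta x^{l-1}\rangle}{\sqrt n}+\langle b^l,\Delta x^l-D^l\Delta h^l\rangle\Big]\\&+\sum_{i\in I}\langle b^1_i,\Delta x^1_i-D^1_i\Delta w_i\rangle+\sum_{i\notin I}\langle b^1_i,\Delta x^1_i\rangle.\end{aligned}$$
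We must show that this is $o_P(\sqrt n)$. For the first line, use Lemma 4, (S2) and $\|\delta^l\|=O_P(\sqrt n)$.

Since $\min(\rho,\rho^2)\le\rho^{3/2}$, Hölder and (S6) bound the sum over $I$ by
$$C\|\Delta w\|^{3/2}\Big(\sum_{i\in I}|b_i|^4s_i^{-6}\Big)^{1/4}=O_P(\zeta\sqrt n).$$

Any set $S$ of indices contributes at most $CR(\eta_1\sum_{i\in S}|b_i|^2s_i^{-2})^{1/2}$ to the last sum. We estimate such expressions by (S4) and Markov's inequality. If $r\ge3$, the whole complement of $I$ contributes $O_P(\sqrt n\,\tau^{1/4})$. If $r=2$, the range $\tau'<|w_i|^2\le\tau$ contributes
$$O_P\Big(\sqrt{n\log(\tau/\tau')/\log n}\Big)=O_P\big(\sqrt n\,(\log n)^{-1/4}\big).$$
The remaining indices contribute at most $C\sum_{|w_i|^2\le\tau'}|b_i|=O_P(\zeta^2\sqrt n)$, because activations are bounded. ∎

## D The gradient is nearly constant along the rows of $J^\flat$

For $c\in\mathbb R^N$, put $\Gamma=\Gamma(\theta,c)=\|\Lambda^{1/2}J(\theta)^\top c\|$.

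**Proposition 5.** *Uniformly over $\theta\in\mathcal B$ and $c\in\mathbb R^N$,*
$$\big|J^\flat\Lambda J(\theta)^\top c-\hat\Theta^\flat c\big|\prec\zeta\,(\Gamma+|c|).$$

Fix an output index $\nu$ and the direction $v=\Lambda J^{\flat\top}e_\nu$. By (S9), $\|v\|=O_P(1)$. The blocks of $v$ are
$$v^1_i=\frac{\eta_1\mathbf 1\{i\in I\}\delta^1_i}{\sqrt n},\qquad v^l=\frac{\eta_2\,\delta^l(x^{l-1})^\top}{n},\qquad v^a=\frac{\eta_2\,x^Le_\nu}{\sqrt n}.$$
Let $p^l$ and $u^l=D^lp^l$ be the derivatives of $h^l$ and $x^l$ at $\theta_0$ in direction $v$. Then $p^1=v^1$, and for $l\ge2$,
$$p^l=\mathcal W^lu^{l-1}+q^l,\qquad q^l=\frac{v^lx^{l-1}}{\sqrt n}=\frac{\eta_2\,\delta^l\hat K^{l-1}}{\sqrt n}.$$

**Lemma 5 (The tangents are spread out).** *We have $\|u^l\|\prec\zeta n^{1/4}$ for all $l$, and $\max_j|p^l_j|\prec\zeta n^{-1/4}$ for $l\ge2$.*

*Proof.* By (S6), $\|u^1\|^2\le Cn^{-1}\sum_{i\in I}|b_i|^2s_i^{-4}=O_P(\zeta^2\sqrt n)$.

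Let $l\ge2$ and $u=u^{l-1}$. The chain rule gives $u=\mathcal Sb^{l-1}/\sqrt n$, where
$$\mathcal S=(\nabla_\theta x^{l-1})\Lambda\Pi(\nabla_\theta x^{l-1})^\top$$
is positive semidefinite and $\mathcal F_{l-1}$-measurable. The derivatives of $x^k$ in the parameters of layer $k$ have total squared norm at most $C\sum_j(s^k_j)^{-2}\prec n$. Propagating each of them by (S7) and Jensen's inequality shows that $\operatorname{tr}\mathcal S\prec n$.

Let $Y_j\in\mathbb R^n$ be row $j$ of $W^l(\mathrm{Id}-P)$. Isolating its contribution to $b^{l-1}$ gives
$$u=u^{(j)}+n^{-1}\mathcal S(Y_j\otimes\delta^l_j),$$
where $u^{(j)}$ is independent of $Y_j$ given $\mathcal H_l$. Gaussian tail bounds and a union bound give, for all $j$ and $\alpha$ simultaneously,
$$|Y_j^\top u^{(j)}|\prec\|u^{(j)}\|,\qquad \|\mathcal S^{1/2}(Y_j\otimes e_\alpha)\|^2\prec\operatorname{tr}\mathcal S\prec n .$$
The second estimate implies $\|u-u^{(j)}\|\prec|\delta^l_j|$ and $|Y_j^\top(u-u^{(j)})|\prec|\delta^l_j|$. Moreover $|(W^lPu)_j|\le z_j\|u\|$, and $\max_j|\delta^l_j|=O_P(n^{1/6})$ by (S5). By induction,
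$$\max_j|p^l_j|\prec n^{-1/2}(\|u\|+n^{1/6})\prec\zeta n^{-1/4}.$$
Consequently $\|u^l\|\le C\max_j|p^l_j|\,(\sum_js_j^{-2})^{1/2}\prec\zeta n^{1/4}$. ∎

**Proof of Proposition 5.** Tildes denote quantities at $\theta$. In particular, $\tilde b^l$ and $\tilde\delta^l$ are the backpropagated derivatives of $c\cdot f$. Write $X\approx X'$ if $|X-X'|\prec\zeta\sqrt n(\Gamma+|c|)$. We must show that
$$\sqrt n\,\langle v,J(\theta)^\top c\rangle\approx\sqrt n\,(\hat\Theta^\flat c)_\nu .$$

*Step 1: the gradient controls all backward signals.* We have $\|J(\theta)^\top c\|\le\Gamma\sqrt{\log n}$. The $w$-block of this gradient is $\tilde\delta^1/\sqrt n$. The $W^l$-block has squared norm $n^{-1}\sum_j\tilde\delta_j^{l\top}\tilde K\tilde\delta^l_j$, where $\tilde K=(\tilde x^{l-1})^\top\tilde x^{l-1}/n$. The test column of $\tilde\delta^l$ vanishes, and $\tilde K\to K^{l-1}$ uniformly by Lemma 4. Together with the backward recursion and $\tilde b^L=\tilde ac^\top$, this gives
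$$\|\tilde\delta^l\|+\|\tilde b^l\|\prec\sqrt n\,(\Gamma+|c|)\qquad(1\le l\le L).\tag{S11}$$

*Step 2: passing through one layer.* Let $l\ge2$. Suppose that matrices $u,q,p$ satisfy
$$\|u\|\prec\zeta n^{1/4},\qquad \max_j|p_j|\prec\zeta n^{-1/4},\qquad \|\mathcal W^lu+q-p\|\prec\zeta .$$
We claim that
$$\langle u,\tilde b^{l-1}\rangle+\langle q,\tilde\delta^l\rangle\approx\langle D^lp,\tilde b^l\rangle.\tag{S12}$$
The left side equals $\langle\mathcal W^lu+\Delta W^lu/\sqrt n+q,\tilde\delta^l\rangle$, which is $\approx\langle p,\tilde\delta^l\rangle$ by (S11). Next,
$$\langle p,\tilde\delta^l\rangle-\langle D^lp,\tilde b^l\rangle=\sum_{\rho_j\le1/2}\langle\Delta D_jp_j,\tilde b_j\rangle+\sum_{\rho_j>1/2}\big(\langle p_j,\tilde\delta_j\rangle-\langle D_jp_j,\tilde b_j\rangle\big).$$
By (S3) and Cauchy–Schwarz, its absolute value is at most
$$C\max_j|p_j|\,\Big(\sum_js_j^{-2}\min(1,\rho_j^2)\Big)^{1/2}\big(\|\tilde\delta^l\|+\|\tilde b^l\|\big).$$
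Now (S10) and (S11) prove (S12).

*Step 3: the first layer.* Put $d_i=\mathbf 1\{\rho_i\le1/2\}\tilde D_iv^1_i-D_iv^1_i$. Then
$$\langle v^1,\tilde\delta^1\rangle=\langle u^1+d,\tilde b^1\rangle+\sum_{\rho_i>1/2}\langle v^1_i,\tilde\delta^1_i\rangle .$$
The last sum is $\approx0$ by (S11), because
$$\sum_{\rho_i>1/2}|v^1_i|^2\le2\sum_i|v^1_i|^2\rho_i\le\frac{CR}n\Big(\sum_{i\in I}|b_i|^4s_i^{-6}\Big)^{1/2}=O_P(\zeta^2).$$
Also $|d_i|\le Cn^{-1/2}\mathbf 1\{i\in I\}|b_i|s_i^{-2}\min(1,\rho_i)$. By (S6), $\|d\|^2=O_P(\zeta^2\sqrt n)$ and
$$\sum_i|d_i|\le\frac{CR}{\sqrt n}\Big(\sum_{i\in I}|b_i|^2s_i^{-6}\Big)^{1/2}=O_P(\zeta^2\sqrt n).$$
With probability tending to one, every such $d$ therefore lies in the deterministic set
$$E_1=\Big\{d:\ \sum_i|d_i|\le\zeta\sqrt n,\ \ \|d\|\le\zeta n^{1/4}\log n\Big\}.$$

*Step 4: elements of $E_1$ have negligible effect.* We construct $\mathcal F_l$-measurable sets $E_l\ni0$ with $\operatorname{rad}E_l\prec\zeta n^{1/4}$ and $\operatorname{wd}E_l\prec\zeta\sqrt n$. The set $E_1$ has these properties.

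Suppose $E_{l-1}$ is given. By Lemma 3(b), there is a constant $C_l$ such that, with probability tending to one, any $\lceil\sqrt n\rceil$ rows of any element of $\mathcal W^lE_{l-1}$ have norm at most $\zeta\log^{C_l}n$. Let $\pi$ project each row onto the ball of radius $\zeta n^{-1/4}\log^{C_l}n$. On this event $\pi$ changes fewer than $\lceil\sqrt n\rceil$ rows. Hence $\|\mathcal W^ld-\pi(\mathcal W^ld)\|\prec\zeta$ uniformly over $d\in E_{l-1}$. Define
$$E_l=\{D^l\pi(\mathcal W^ld):d\in E_{l-1}\}.$$
The radius bound follows from (S5). The width bound follows from contraction and Lemma 3(c).

Apply (S12) in each layer, with $q=0$ and $p=\pi(\mathcal W^lu)$. For every $d\in E_1$ we obtain $d'\in E_L$ such that
$$\langle d,\tilde b^1\rangle\approx(a+\Delta a)^\top d'c .$$
Since $a$ is independent of $E_L$, the right side is uniformly $O_P(\operatorname{wd}E_L+R\operatorname{rad}E_L)|c|$, which is $\approx0$. Combined with Step 3, this proves $\langle v^1,\tilde\delta^1\rangle\approx\langle u^1,\tilde b^1\rangle$.

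*Step 5: summing the layers.* By Lemma 4 and (S11),
$$\begin{aligned}\sqrt n\,\langle v,J(\theta)^\top c\rangle&=\langle v^1,\tilde\delta^1\rangle+\sum_{l\ge2}\Big\langle\frac{v^l\tilde x^{l-1}}{\sqrt n},\tilde\delta^l\Big\rangle+v^{a\top}\tilde x^Lc\\&\approx\langle u^1,\tilde b^1\rangle+\sum_{l\ge2}\langle q^l,\tilde\delta^l\rangle+v^{a\top}x^Lc .\end{aligned}$$
Lemma 5 allows us to apply (S12) to $(u^{l-1},q^l,p^l)$ for $l=2,\dots,L$. The last expression is therefore
$$\approx\tilde a^\top u^Lc+v^{a\top}x^Lc\approx a^\top u^Lc+v^{a\top}x^Lc=\sqrt n\,c^\top J(\theta_0)v=\sqrt n\,(\hat\Theta^\flat c)_\nu .\qquad∎$$

## E Convergence of the training dynamics

### E.1 Proof of Theorem 2.1

We have $|J^\flat\Lambda J(\theta)^\top c|\le\|\hat\Theta^\flat\|_{\rm op}^{1/2}\,\Gamma$, and $\Theta^{\rm eff}_{\mathcal X\mathcal X}$ is positive definite. By (S9) and Proposition 5, there is a constant $\gamma>0$, independent of $R$, such that with probability tending to one
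$$\Gamma(\theta,c)\ge\gamma|c|\qquad\text{for all }\theta\in\mathcal B,\ c\in\mathbb R^N.$$

Since $\varepsilon>0$, the vector field of the flow is locally Lipschitz. Put $\Gamma_t=\Gamma(\theta_t,g_t)=\|\Lambda^{-1/2}\dot\theta_t\|$. While $\theta_t\in\mathcal B$ and $g_t\neq0$,
$$\frac d{dt}|g_t|=-\frac{\Gamma_t^2}{|g_t|}\le-\gamma\Gamma_t\le-\gamma^2|g_t| .$$
Thus $\int\Gamma_t\,dt\le|g_0|/\gamma$ and $\int|g_t|\,dt\le|g_0|/\gamma^2$. If $|g_0|<\gamma R$, the flow never leaves $\mathcal B$, has finite length, and drives the loss to zero exponentially. As $g_0$ is tight, a large $R$ makes the probability of this event as close to one as desired.

Put $V_t=\int_0^tg_s\,ds$. Proposition 4, the time integral of Proposition 5, and (S9) give
$$f_t=f_0-\int_0^tJ^\flat\Lambda J(\theta_s)^\top g_s\,ds+o_P(1)=f_0-\Theta^{\rm eff}V_t+o_P(1),\tag{S13}$$
uniformly in $t$. On the training set this reads $\dot V_t=g_0-\Theta^{\rm eff}_{\mathcal X\mathcal X}V_t+o_P(1)$. Variation of constants and positive definiteness yield
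$$V_t=(\Theta^{\rm eff}_{\mathcal X\mathcal X})^{-1}\big(\mathrm{Id}-e^{-t\Theta^{\rm eff}_{\mathcal X\mathcal X}}\big)g_0+o_P(1),$$
again uniformly in $t$. Substituting into (S13) proves the theorem. ∎

### E.2 Proof of Corollary 1

Up to $o_P(1)$, the discrepancy equals $\sup_t|F_t[\Theta^{\rm eff}]-F_t[\Theta]|$, which is a fixed seminorm of $g_0$. It vanishes when $r\ge3$ or $\beta\le1/2$. Otherwise $(\Theta-\Theta^{\rm eff})_{\mathcal X\mathcal X}$ is positive definite, so the two curves have different initial velocities whenever $g_0\ne0$. Since $g_0$ converges to a nondegenerate Gaussian, (a) follows.

In (b) we have $\eta_*=0$, so $\Theta^{\rm eff}=\kappa\Theta$ and $F_t[\kappa\Theta]=F_{\kappa t}[\Theta]$. In an orthonormal eigenbasis of $\Theta_{\mathcal X\mathcal X}$, some coordinate of $g_0$ has size at least $|g_0|/\sqrt N$. The lower bound follows from $\max_t(e^{-\lambda t/2}-e^{-\lambda t})=1/4$. ∎

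### E.3 Proof of Theorem 2.2

The statement about $g^{\rm lin}$ follows from Proposition 1. For the network we use induction on $t$, which shows in particular that $\sum_{k<t}|g_k|$ is tight. We may therefore assume that this sum is at most a fixed $M$, and let constants depend on $M$. Put
$$\eta=\frac{\eta_0}{\log n},\qquad V=\sum_{k<t}g_k,\qquad m_i=\frac{\eta(1+|a_i|)}{\sqrt n\,s_i^2}.$$
Each $a_i$ moves by $O(\eta/\sqrt n)$. As activations are bounded, replacing the current readout by its initial value changes $f$ by $O(\eta)$.

Suppose that $m_i$ is below a sufficiently small constant. Induction over the steps, using (S1), shows that $w_i$ stays within distance $Cm_is_i\le s_i/2$ of its initial value. By (S3), its total displacement is $-\eta a_iD_i^\top V/\sqrt n+O(m_i^2s_i)$. By (S2),
$$\Delta x_i=-\eta a_iD_iD_i^\top V/\sqrt n+O(m_i^2),\qquad |\Delta x_i|\le C\min(1,m_i).$$
For larger $m_i$ both estimates hold trivially, because $\Delta x_i=O(1)$ and the linear term is $O(m_i)$.

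Use the first estimate on $I$ and the second off $I$. The resulting errors in $f$ are controlled by
$$\mathbb E\sum_{i\in I}\frac{|a_i|m_i^2}{\sqrt n}\le\frac{C\eta^2}{\sqrt n\,\tau}\to0,\qquad \mathbb E\sum_{i\notin I}\frac{|a_i|\min(1,m_i)}{\sqrt n}\le C\sqrt n\,\tau'+C\eta\log\frac\tau{\tau'}\to0 .$$
By (S9), $f_t=f_0-\eta_0\kappa\Theta V+o_P(1)$. Together with the induction hypothesis, this gives the stated formula. ∎

## F Details on the examples

**Proof of Proposition 2.** Assumption 1 is clear. For the first layer, a linear change of variables reduces Assumption 3 to the following claim: if $\sum_\alpha c_\alpha\tanh(u\cdot\xi_\alpha)$ is constant on the unit sphere, then $c=0$.

Restrict to a plane on which the projected inputs remain nonzero and distinct up to sign, and write $u=(\cos\vartheta,\sin\vartheta)$. The identity extends meromorphically to complex $\vartheta$. Suppose $c\ne0$. Among the indices with $c_\alpha\ne0$, choose one with the longest projection, and choose $\vartheta$ with $u\cdot\xi_\alpha=i\pi/2$. A shorter parallel vector $\xi$ has $|u\cdot\xi|<\pi/2$. For a nonparallel $\xi$, the number $u\cdot\xi$ is not purely imaginary, since otherwise $\operatorname{Re}u=0$, contradicting $u\cdot u=1$. Exactly one term therefore has a pole at $\vartheta$, which is impossible.

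For later layers, the vectors $c$ for which $c\cdot\Psi_0$ is constant form a permutation-invariant subspace of $\mathbb R^N$. If it is nonzero, it contains $e_1-e_2$ or $(1,\dots,1)$. The first is excluded because $\tanh z_1-\tanh z_2$ takes both signs on normalized vectors $z$. For the second, $\sum_\alpha\tanh z_\alpha$ is odd in $z$, so it could only be constant by vanishing. By strict concavity of $\tanh$ on $[0,\infty)$, it is negative at $z=(N-1,-1,\dots,-1)/\sqrt{N-1}$, as $N\ge3$. ∎

**Proof of Proposition 3.** Put $\psi_\xi(\vartheta)=\tanh(\xi\cdot(\cos\vartheta,\sin\vartheta))$ and $\psi=(\psi_{\xi_\alpha})_{\alpha\le N}$. With $\vartheta$ uniform on the circle and $K=K^1$,
$$K(\xi,\mathcal X)=\mathbb E[\psi_\xi\psi^\top],\qquad H(\xi,\mathcal X)=\tfrac12\mathbb E[\psi'_\xi\psi'^\top]=-\tfrac12\mathbb E[\psi_\xi\psi''^\top].$$
Here $\Theta=K+H$ and $\Theta^{\rm eff}=K+H/2$. Call their training blocks $A$ and $B$. By Theorem 2.1, the difference of the final predictions at $\xi$ is $\mathbb E[\psi_\xi\chi]\cdot g_0+o_P(1)$, where
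$$\chi=A^{-1}(\psi-\tfrac12\psi'')-B^{-1}(\psi-\tfrac14\psi'')=(A^{-1}-B^{-1})\psi-\tfrac14A^{-1}K_{\mathcal X\mathcal X}B^{-1}\psi'' .$$

Suppose that $\mathbb E[\psi_\xi\chi]=0$ for every $\xi$. Letting $|\xi|\to\infty$ shows that $\chi$ is orthogonal to every translate of $\operatorname{sign}\cos\vartheta$. All odd Fourier coefficients of that function are nonzero, and $\chi(\vartheta+\pi)=-\chi(\vartheta)$. Hence $\chi=0$. The coefficient of $\psi''$ is invertible, so $\psi$ solves a linear system with constant coefficients and extends to an entire function. This contradicts the fact that each $\psi_{\xi_\alpha}$ has complex poles.

The real analytic function $\xi\mapsto\mathbb E[\psi_\xi\chi]$ is therefore nonzero almost everywhere. The claim follows because $g_0$ converges to a nondegenerate Gaussian. ∎
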